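# The Locality of Proximity: Optimal Rates for Online Multi-Agent Optimization on Networks of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization over a network whose neighboring agents must keep their decisions within a tolerance $\gamma$ of one another. Under consensus constraints, information has to cross the whole network. We determine how far it has to travel under proximity constraints. For at most $N$ agents of degree at most $\Delta$, with $\gamma$ small and $N\gtrsim(T/\gamma)^2$, the minimax error per agent after $T$ rounds is of order

$$\min\Big\{1,\ \frac1{\sqrt T}+\frac{\min\{\log N,\ \gamma^{-1}\log\Delta\}}{\gamma T}\Big\}.$$

The effect of network size therefore saturates. The upper bound holds on every network. It is attained by a saddle point method that sends one vector per round and whose output satisfies every constraint exactly. The lower bounds allow unlimited messages and computation. In particular, order $\gamma^{-2}\log\Delta$ rounds are needed for a small constant error even with Euclidean constraints, a known network and noiseless losses, although agents more than $2/\gamma$ hops apart do not restrict each other's decisions.

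## I. Introduction

We study a network of agents that minimize a sum of local expected losses from streaming observations, while the decisions of adjacent agents must stay close. Koppel, Sadler and Ribeiro [1] proposed this model for heterogeneous data. Their motivation was that an agent should use the information of nearby nodes without being tied to distant ones. Their experiments showed similar convergence speeds on grids of very different sizes. Their analysis does not explain this. It gives $O(T^{-1/2})$ suboptimality and $O(T^{-1/4})$ constraint violation, with a parameter choice that requires $T$ to grow with the number of links.

For consensus problems the role of the network is well understood. It enters through the spectral gap or the diameter, and this is unavoidable [2], [3]. For proximity constraints, the method of [1] has been extended to asynchronous updates [4] and compressed messages [5]. In centralized problems, a Slater condition reduces the violation to $O(T^{-1/2})$ [6], and tightening the constraints can remove it [7]. When applied to a network, these guarantees involve global quantities such as the number of constraints.

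Locality has been studied for other problem classes. For strongly convex problems with linear constraints, the influence of distant data decays at a rate set by the conditioning [8]. Packing and covering programs can be approximated within $1+\varepsilon$ in $O(\varepsilon^{-1}\log N)$ rounds, and they require $\Omega(\log\Delta/\log\log\Delta)$ rounds [9]. Related results cover network design [10] and max-min programs [11]. To our knowledge, the round complexity of the problem of [1] has not been determined.

We show that, over networks of arbitrary size, accuracy $\varepsilon$ takes

$$\Theta\Big(\frac1{\varepsilon^2}+\frac{\log\Delta}{\gamma^2\varepsilon}\Big)$$

rounds. The first term is the usual cost of sampling, and the second is the cost of coordination. The upper bound holds for all convex Lipschitz proximity functions. The matching lower bound uses one fixed norm on the plane. For the Euclidean norm, our bounds match in $N$, $\Delta$ and $\gamma$ at each fixed small accuracy, but not in their dependence on $\varepsilon$.

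The algorithm combines exponential multiplier updates [12] with optimistic primal steps [13]. Weighting the primal regularizer by the multipliers is Sherman's idea of area convexity [14], which solves box-simplex games at rate $O(T^{-1}\log N)$ [15]. We use unnormalized local multipliers and add a local step that restores feasibility. This replaces $\log N$ by a measure of local volume growth. The lower bounds draw on the fact that trees carry bounded flows with positive divergence while finite graphs do not [16], and on covering arguments in the style of [17], [9].

Section II states the problem, Section III develops the algorithm, and Section IV proves its rate. Section V constructs the hard instances, and Section VI derives the lower bounds and the minimax rate. Section VII concludes.

## II. Problem Formulation

Let $\mathcal G=(V,\mathcal E)$ be a connected undirected network with $N\ge2$ agents and degrees at most $\Delta$. Agent $i$ chooses $x_i$ in a compact convex set $\mathcal X\subset\mathbb R^p$ containing the origin. Its loss is $F_i(x_i)=\mathbb E f_i(x_i,\theta_i)$, where $f_i$ is convex in $x_i$.

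A link $e=\{i,j\}$ carries a convex proximity function $h_{ij}:\mathbb R^{2p}\to\mathbb R$ and a tolerance $\gamma_{ij}$. Write $x_e=(x_i,x_j)$ and $g_e(x_e)=h_{ij}(x_i,x_j)-\gamma_{ij}$. The problem is

$$F^*=\min_{x\in\mathcal X^N}\ F(x):=\sum_{i\in V}F_i(x_i)\quad\text{s.t.}\quad g_e(x_e)\le0\ \text{ for all }e\in\mathcal E.\tag{1}$$

We say that (1) has *margin* $\gamma\in(0,1]$ if $g_e(0)\le-\gamma$ for all $e$. This holds whenever $h_{ij}(x,x)=0$ and $\gamma_{ij}\ge\gamma$. The agents know $\gamma$ and $\mathcal X$.

As in [1], an agent has access only to its own observations and to the constraints on its own links. In round $t$ it observes $f_i(\cdot,\theta_{i,t})$ and exchanges messages with its neighbors. Observations are independent across rounds. After $T$ rounds the agent outputs $\hat x_i\in\mathcal X$, which can depend only on data within $T$ hops and on shared random bits. The *error* of an algorithm is

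$$\frac1N\,\mathbb E\,\big|F(\hat x)-F^*\big|.\tag{2}$$

Our algorithm always outputs a feasible point. Our lower bounds on (2) also apply to algorithms that do not.

**Example (Estimation of a Random Field).** Sensors estimate the local values of a field using quadratic losses and the constraints $\|x_i-x_j\|\le\gamma$. If $\mathcal X$ is the unit ball, any two decisions at sensors $2/\gamma$ or more hops apart extend to a feasible point. This suggests that about $1/\gamma$ rounds should suffice for a fixed accuracy. We will see that this is true on grids, up to a logarithm, and false in general.

## III. Algorithm Development

Let $g_e^*$ be the convex conjugate of $g_e$. We look for a saddle point of

$$\mathcal L(x,\lambda,a)=F(x)+\sum_{e}\lambda_e\big(\langle a_e,x_e\rangle-g_e^*(a_e)\big).$$

Each link has a multiplier $\lambda_e>0$ and a direction $a_e=(a_e^i,a_e^j)\in\mathbb R^{2p}$. Let $\Delta_e$ be the larger degree of the endpoints of $e$. Let $d(i,e)$ be the number of hops from $i$ to the nearer endpoint. Fix $\beta=1/128$ and $\vartheta=1-\gamma/2$.

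**Algorithm 1: Locally Weighted Saddle Point Method**

Initialize $x_{i,0}=x_{i,1}=0$, $a_{e,0}=0$ and $\lambda_{e,0}=1/(\gamma\Delta_e)$. For $t=1,\dots,T$:

1. Agent $i$ sends $x_{i,t}$ to its neighbors and computes a subgradient $G_{i,t}=\nabla f_i(x_{i,t},\theta_{i,t})$.

2. Each link computes
$$q_{e,t}=\max_a\ \big\{\langle a,x_{e,t}\rangle-g_e^*(a)-\|a-a_{e,t-1}\|^2\big\},\tag{3}$$
sets $a_{e,t}$ to the maximizer, and updates
$$\lambda_{e,t}=\lambda_{e,t-1}\exp\Big(\beta\big(q_{e,t}-\|x_{e,t}\|^2+\|x_{e,t-1}\|^2\big)\Big).\tag{4}$$

3. With $y_{i,t}=\sum_{e\ni i}\lambda_{e,t}a^i_{e,t}$ and $\Lambda_{i,t}=\sum_{e\ni i}\lambda_{e,t}$, agent $i$ computes the projection
$$x_{i,t+1}=\mathcal P_{\mathcal X}\Big[-\frac{y_{i,t}+\sum_{s\le t}(G_{i,s}+y_{i,s})}{\sqrt T+2\Lambda_{i,t}}\Big].\tag{5}$$

Let $\bar x=T^{-1}\sum_{t=1}^Tx_t$. Output $\hat x_i=(1-s_i)\bar x_i$, where

$$s_i=\max\Big\{\vartheta^T,\ \max_e\ \vartheta^{d(i,e)}\min\{1,\,2[g_e(\bar x_e)]_+/\gamma\}\Big\}.\tag{6}$$

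Large multipliers shorten the primal step only at the adjacent agents. The squared norms in (4) compensate for this changing step size. The last step shrinks the decisions near a violated constraint, and its effect fades over about $1/\gamma$ hops.

**Proposition 1.** *Algorithm 1 can be run in $2T$ rounds. In each round an agent broadcasts one vector in $\mathbb R^p$ or one scalar, and its first message also includes its degree.*

*Proof.* Both endpoints of a link can evaluate (3), (4) and $g_e(\bar x_e)$ from the exchanged iterates. To compute (6), initialize $s_i$ using only the links at $i$, and repeat $s_i\leftarrow\max\{s_i,\vartheta\max_{j\sim i}s_j\}$ for $T$ rounds. Links farther than $T$ hops contribute less than $\vartheta^T$. ∎

**Example (Estimation of a Random Field).** For $h_{ij}=\|x_i-x_j\|$, the step (3) is explicit. We have $a^j_{e,t}=-a^i_{e,t}$, where $a^i_{e,t}$ is the projection of $a^i_{e,t-1}+(x_{i,t}-x_{j,t})/4$ onto the unit ball, and $g_e^*(a_{e,t})=\gamma_{ij}$. In general, (3) costs one proximal evaluation of $h_{ij}$.

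## IV. Convergence Analysis

We normalize the problem as follows.

**Assumption 1.** (Margin) The set $\mathcal X$ lies in the unit ball, and (1) has margin $\gamma$.

**Assumption 2.** (Lipschitz continuity) For all $i$ and $x\in\mathcal X$, we have $\mathbb E\|\nabla f_i(x,\theta_i)\|^2\le1$. Each $h_{ij}$ is 1-Lipschitz in each of its two arguments.

Let $V_i(r)$ be the number of agents within $r$ hops of $i$. The network enters the rate through

$$H=\frac1N\sum_{i\in V}\ \max_{r\ge1}\ e^{-\gamma r/4}\log V_i(r).$$

Since $2\le V_i(r)\le\min\{N,(\Delta+1)^r\}$,

$$\tfrac12\le H\le\min\Big\{\log N,\ \frac{3\log(\Delta+1)}{2\gamma}\Big\}.\tag{7}$$

The analysis is organized around the exponential penalty

$$P=\frac{64}{\gamma}\sum_e\frac{\exp(\beta Tg_e(\bar x_e))}{\Delta_e}.$$

The first lemma bounds this penalty together with the suboptimality. The second shows that it pays for restoring feasibility.

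**Lemma 1.** *Under Assumptions 1–2,*
$$T\,\mathbb E[F(\bar x)-F^*]+\mathbb EP\le N\sqrt T+64N/\gamma.$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *Under Assumptions 1–2, the output $\hat x$ is feasible, and*
$$T\sum_is_i\le P+(1+2560H)N/\gamma.$$

*Proof.* Let $e=\{i,j\}$ with $s_j\ge s_i$. By (6), $s_i\ge\vartheta s_j$. Lipschitz continuity and convexity give

$$g_e(\hat x_e)\le g_e((1-s_j)\bar x_e)+s_j-s_i\le(1-s_j)g_e(\bar x_e)-\gamma s_j/2.$$

This is nonpositive, because either $s_j=1$ or $s_j\ge2[g_e(\bar x_e)]_+/\gamma$.

For the second claim, assign each agent $i$ to a link $e(i)$ attaining the inner maximum in (6), and put $r_i=d(i,e(i))$. Number the agents assigned to each link $1,2,\dots$ in order of nondecreasing $r_i$. Let $k_i$ be the number of agent $i$. Both $k_i$ and $\Delta_{e(i)}$ are at most $V_i(2r_i+2)$. Hence $w_i:=8k_i^2\Delta_{e(i)}\le V_i(2r_i+2)^6$, and

$$\sum_i\vartheta^{r_i}\log w_i\le6e^{\gamma/2}NH\le10NH.$$

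For $w\ge1$ we have $[z]_+\le\log w+e^z/w$. Applying this with $z=\beta Tg_{e(i)}(\bar x_{e(i)})$ yields

$$Ts_i\le T\vartheta^T+\frac{256}\gamma\Big(\vartheta^{r_i}\log w_i+\frac{\exp(\beta Tg_{e(i)}(\bar x_{e(i)}))}{w_i}\Big).$$

Now sum over $i$, using $T\vartheta^T\le1/\gamma$ and $\sum_{i:e(i)=e}1/w_i\le1/(4\Delta_e)$. ∎

**Theorem 1.** *Under Assumptions 1–2, for every network and every $T\ge1$, the output of Algorithm 1 is always feasible and satisfies*

$$\frac1N\,\mathbb E[F(\hat x)-F^*]\le\frac1{\sqrt T}+\frac{2700\,H}{\gamma T}.\tag{8}$$

*Proof.* Each $F_i$ is 1-Lipschitz on $\mathcal X$, so $F(\hat x)\le F(\bar x)+\sum_is_i$. Add the bounds of Lemmas 1 and 2. The penalty $P$ cancels, and $65+2560H\le2700H$ by (7). ∎

By (7), the second term in (8) is $O(\log(\Delta+1)/(\gamma^2T))$, whatever the size, diameter or spectral gap of the network. On a $D$-dimensional grid, $V_i(r)\le(3r)^D$ gives $H\le D\log(12/\gamma)$. The algorithm does not need to know $H$.

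The method can also be run online with no constraint violation at any time.

**Corollary 1.** *Run Algorithm 1 successively with horizons $1,2,4,\dots$. In round $t$, let the agents play the latest output $\hat x(t)$, or $0$ before the first output. Then every $\hat x(t)$ is feasible, and for all $T$,*

$$\frac1N\sum_{t=1}^T\mathbb E[F(\hat x(t))-F^*]=O\Big(\sqrt T+\frac H\gamma\log 2T\Big).$$

*Proof.* The point $0$ has error at most $1$ and is played twice. The output for horizon $2^k$ is played at most $2^{k+2}$ times, and only if $2^k\le T$. Sum (8) over these $k$. ∎

## V. Cable Networks

The hard instances are planar, with $\mathcal X$ the unit disc. Put $u_k=(\cos\frac{k\pi}3,\sin\frac{k\pi}3)$ for $k\in\mathbb Z$. The proximity function is either the Euclidean distance or the distance in the *hexagonal norm* $\|z\|_{\rm hex}=\max_k\langle u_k,z\rangle$. Both satisfy Assumption 2.

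A path of proximity constraints behaves like a rope. We tie ropes together in threes, and use the losses to make each rope slightly too short. If the ropes form a tree, the knots can move to absorb the shortage. If they form a finite cubic graph, they cannot. Each group of agents with nonzero loss pulls on $\Delta^{\Theta(1/\gamma)}$ ropes at once. This lets the trees be so deep that distinguishing the two cases takes many rounds.

### A. Construction

Let $\Delta\ge3$ and $\gamma\le1/200$. Put $\ell=\lfloor1/(6\gamma)\rfloor$, so that $\ell\ge33$ and $1/7\le\ell\gamma\le1/6$. Fix $0<\delta\le1/140$ and positive integers $\rho,n$ with

$$\rho\le\frac{(\ell-1)\log_2(\Delta-1)}{24},\qquad n\le3^{2\rho+5}.\tag{9}$$

Set $K=n\ell$ and

$$L=\Big\lceil\frac{T+1}{6\ell\rho}\Big\rceil\le1+\frac{3\gamma T}\rho.\tag{10}$$

Since $n\le2^{12\rho}$ and $\ell\le2^{(\ell-1)/2}$, we have $K\le(\Delta-1)^{\ell-1}$.

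The construction starts from a finite set of *cells*, two permutations $\pi_1,\pi_2$ of this set, and a partition of it into $M$ *bundles* of $n$ cells each. Let $\pi_0$ be the identity. Each agent $i$ has a nominal position $p_i$. Each link is oriented, say from $i$ to $j$, and has a direction $u\in\{u_k\}$ with $p_j-p_i=\gamma u$. A *cable* is an oriented path of $\ell$ links with a common direction.

*Ropes.* Each cell $c$ has two agents $c^-,c^+$, called *knots*, with nominal position $0$. For $k=0,1,2$, the *rope* $(c,k)$ runs from $c^-$ to $(\pi_kc)^+$. It consists of $6L$ cables with directions $u_{2k},u_{2k+1},\dots,u_{2k+6L-1}$, so it winds $L$ times around a hexagon. The three ropes at any knot leave it in the directions $u_0,u_2,u_4$, which sum to zero.

For $1\le s<6L$, the agent at the end of the $s$th cable is the *pulley* $(c,k,s)$. Put

$$v_{k,s}=u_{2k+s-1}-u_{2k+s}=u_{2k+s-2}.$$

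*Anchors.* For each bundle $B$ and each pair $(k,s)$, add an *anchor* made of three parts:

- a rooted tree with $n$ leaves, all at depth $\ell$;
- a cable from each pulley $(c,k,s)$, $c\in B$, to its own leaf of that tree;
- a second rooted tree with $K$ agents and depth at most $\ell-1$, whose root is linked to the first root.

The agents of the second tree are called *weights*. All links of the anchor are oriented from the pulleys toward the leaves of the second tree, and have direction $v_{k,s}$. Because $K\le(\Delta-1)^{\ell-1}$, both trees can be chosen with at most $\Delta-1$ children per node.

All degrees are at most $\Delta$, and $\|p_i\|\le5\ell\gamma\le5/6$. An anchor adds at most $3K$ agents and a cell at most $18L\ell$, so

$$N\le72LKM.\tag{11}$$

*Losses and tolerances.* Each bundle is *on* or *off*. A weight $i$ in anchor $(k,s)$ of an on bundle has loss $\|x_i-t_i\|$, where $t_i=p_i+\delta v_{k,1}$ if $s=1$ and $t_i=p_i$ otherwise. All other losses are zero. Write $F_B$ for the total loss of the weights of bundle $B$.

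Some cells may be declared *loose*. The links in the last cable of each rope of a loose cell have tolerance $2\gamma$. All other links have tolerance $\gamma$. A cell, and each of its ropes, is *active* if the cell is not loose and its bundle is on.

### B. Properties

Put $\eta=0$ for the hexagonal norm and $\eta=2500\delta^2$ for the Euclidean norm.

**Lemma 3.**

(a) *If the active ropes form a forest, then $F^*\le\eta N$.*

(b) *For every feasible $x$ there are numbers $D_c\le4$ such that $F_B(x)\ge KD_c$ for every active cell $c\in B$. Moreover, $\sum_{c\in W}D_c=3\delta|W|$ for every set of cells $W$ invariant under $\pi_1$ and $\pi_2$.*

*Proof.* See Appendix B. ∎

We next bound what an agent can see. Assign the knots $c^\pm$ and the interiors of the ropes $(c,k)$ to the cell $c$, and assign each anchor to its bundle. Only the last links of ropes $(c,1)$ and $(c,2)$ can join different bundles.

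Along a walk in the network, record the letter $\pi_k$ when it crosses such a link forward, and $\pi_k^{-1}$ when it crosses backward. New letters are written on the left. This gives a word in the free group $\mathbb F_2$ on $\pi_1,\pi_2$.

**Lemma 4.** *Along a walk of at most $T+1$ links, the recorded word always has reduced length at most $\rho+1$.*

*Proof.* Build ropes on the cell set $\mathbb F_2$, with $\pi_1,\pi_2$ acting by left multiplication. These ropes form a tree. Copy the walk into this tree, starting in the identity cell and waiting at the corresponding pulley whenever the walk is inside an anchor. The current cell of the copy is the recorded word. The path in the tree from the start to the current position has at most $T+1\le6L\ell\rho$ links. It therefore uses links of at most $\rho+1$ ropes, and each rope contributes at most one letter. ∎

We also need finite actions with no short cycles. By Erdős and Sachs [18], for every $r\ge3$ there is a 4-regular graph of girth at least $r$ on at most $3^r$ vertices. Take a connected component, split it into two 2-factors by Petersen's theorem, and orient their cycles. This gives a set $Q_r$ with $|Q_r|\le3^r$ on which $\mathbb F_2$ acts transitively, and on which no nontrivial reduced word of length less than $r$ has a fixed point.

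## VI. Lower Bounds

Throughout this section $\Delta\ge3$, $\gamma\le1/200$ and $T\ge1$. The symbol $c_0>0$ denotes an absolute constant.

### A. Networks of Unrestricted Size

In the first bound, the network and the constraints are public. Only the losses are private.

**Theorem 2.** *Let $\psi=\min\{1,\log\Delta/(\gamma^2T)\}$. For each of the two norms, there is a connected network of degree at most $\Delta$, with tolerance $\gamma$ on every link, that has the following property. Every $T$-round algorithm, even one designed for this network, has on some deterministic losses an error of at least*

$$c_0\psi\quad\text{(hexagonal norm)},\qquad \frac{c_0\psi^2}{\log^2(2/\psi)}\quad\text{(Euclidean norm)}.$$

We construct two distributions of losses on one network that look alike locally but have different optimal values. Let $\rho$ be the largest integer allowed by (9), so that $\rho\asymp\gamma^{-1}\log\Delta$. Put $R=2\rho+2$.

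Let $A$ be the set of reduced words of length at most $R+2$ in $\mathbb F_2$, and let $o$ be the empty word. Call a word *on* if its length is at most $R+1$, and *off* otherwise. There are $n=2\cdot3^{R+1}-1$ on words. This $n$ satisfies (9), and $|A|\le4n$. Define two actions of $\mathbb F_2$ on $A$.

- In *action 0*, $\pi_k$ is left multiplication wherever the product lies in $A$, extended arbitrarily to a permutation.
- *Action 1* is the same, except that $\pi_k$ fixes $o$ and sends the word $\pi_k^{-1}$ to the word $\pi_k$.

Apply a word $v$ of length at most $R$ to a point $a\in A$, letter by letter, in both actions. The two trajectories agree until they reach a word of length at most $1$. From then on both have length at most $R+1$. Hence

$$va\text{ is on in action 0}\iff va\text{ is on in action 1}\qquad(|v|\le R).\tag{12}$$

Let $Z=A\times Q$, where $Q$ consists of $J$ disjoint copies of $Q_{2R+1}$. Both actions extend diagonally to $Z$. A point of $Z$ has the status, on or off, of its first coordinate. Let $\mathfrak S$ be the group of status-preserving permutations of $Z$. Put $\Omega=\mathfrak S^n\times Z$, where $(\sigma,z)$ has the status of $z$.

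Each of the two actions induces an action on $\Omega$ of the free group on the letters $\pi_{m,k}$, $m\in[n]$, $k\in\{1,2\}$:

$$\pi_{m,k}(\sigma,z)=(\sigma,\ \sigma_m^{-1}\pi_k\sigma_mz).$$

A *block* of a reduced word in these letters is a maximal run of letters with the same index $m$. Let $\mathcal W$ be the finite set of reduced words with at most $T$ blocks, each of length at most $R$.

**Lemma 5.** *Let $\omega$ be uniform on $\Omega$. The total variation distance between the laws of the statuses of $(w\omega)_{w\in\mathcal W}$ under the two actions tends to $0$ as $J\to\infty$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Let $\Gamma$ be the free group on the letters $\pi_{m,k}$, modulo the words that act trivially on $\Omega$ in both actions. This is a finite group. Apply the construction of Section V with cells $\Gamma\times[n]$, one bundle $\{B\}\times[n]$ for each $B\in\Gamma$, and

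$$\pi_k(B,m)=(\pi_{m,k}B,m).$$

The network is connected, and no cell is loose. For $\alpha\in\{0,1\}$ and $\omega\in\Omega$, instance $(\alpha,\omega)$ turns bundle $B$ on exactly when $B\omega$ is on in action $\alpha$. Let $\mathbb E_\alpha$ denote expectation over the instances $(\alpha,\omega)$ with $\omega$ uniform. Each $B\omega$ is then uniform too.

If $B\omega=(\sigma,z)$, label the cell $(B,m)$ by the first coordinate of $\sigma_mz$. This labeling commutes with $\pi_1$ and $\pi_2$. A cell is active exactly when its label is on.

*Optimal value for $\alpha=0$.* The labeling would map a cycle of active ropes to a closed nonbacktracking walk along the ropes of on words. Those ropes lie in the tree from the proof of Lemma 4, so there is no such cycle. By Lemma 3(a), $F^*\le\eta N$.

*Optimal value for $\alpha=1$.* The cells labeled $o$ form an invariant set of active cells. Let $\nu_B$ be their number in bundle $B$. The bundle is on with probability $p_0=n/|A|\ge1/4$. If it is on, $\nu_B$ has law $\mathrm{Bin}(n,1/n)$, and otherwise $\nu_B=0$. Thus $\mathbb E_1\nu_B=p_0$. For $j=\lceil\log_2(4/\delta)\rceil$,

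$$\mathbb E_1[\nu_B\mathbf 1\{\nu_B>j\}]=p_0\Pr[\mathrm{Bin}(n-1,1/n)\ge j]\le p_0/j!\le p_0\delta/2.$$

Lemma 3(b), applied at an optimal point, gives

$$3\delta\sum_B\nu_B\le\frac{jF^*}K+4\sum_B\nu_B\mathbf 1\{\nu_B>j\}.$$

Taking expectations and using (11),

$$\mathbb E_1F^*\ge\frac{KM\delta}{4j}\ge\frac{N\delta}{288Lj}.\tag{13}$$

*Indistinguishability.* A walk of at most $T$ links from bundle $B$ ends in a bundle $wB$, where $w$ is a reduced word of length at most $T$ in the letters $\pi_{m,k}$. The Cayley graph of a free group is a tree, so every suffix of $w$ occurs as the reduced word at some point of the walk. Erasing the indices $m$ gives the word recorded in Lemma 4.

A block of $w$ is a quotient of two suffixes, and it stays reduced when its index is erased. Its length is therefore at most $2(\rho+1)=R$. Hence $w\in\mathcal W$.

It follows that the loss of an agent in bundle $B$ at its own output is determined by the random bits and the statuses of $(wB\omega)_{w\in\mathcal W}$. This loss lies in $[0,2]$. By Lemma 5, we can fix $J$ so large that every algorithm satisfies

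$$\mathbb E_1F(\hat x)-\mathbb E_0F(\hat x)\le\frac{N\delta}{576Lj}.$$

If the error is at most $\varepsilon$ on every instance, then $\mathbb E_0F(\hat x)\le(\eta+\varepsilon)N$ and $\mathbb E_1F(\hat x)\ge\mathbb E_1F^*-\varepsilon N$. Together with (13), this gives

$$2\varepsilon\ge\frac\delta{576Lj}-\eta.$$

For the hexagonal norm, take $\delta=1/140$ to get $\varepsilon=\Omega(1/L)$. For the Euclidean norm, take $\delta=c_1/(L\log2L)$. As $c_1\to0$, the product $\delta Lj$ tends to $0$ uniformly in $L$. For a small absolute constant $c_1$, the right side is therefore at least $\eta$, and $\varepsilon=\Omega((L\log 2L)^{-2})$. Finally, $L=O(1/\psi)$ by (10). ∎

### B. Impact of Network Size

The networks in Theorem 2 are very large. When each tolerance is known only at its own link, as in Section II, much smaller networks suffice.

**Theorem 3.** *Let $\bar N\ge\max\{2^{62},(T/\gamma)^2\}$ and*

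$$\psi=\min\Big\{1,\ \frac{\min\{\log\bar N,\ \gamma^{-1}\log\Delta\}}{\gamma T}\Big\}.$$

*For each of the two norms, there is a connected network with at most $\bar N$ agents and degree at most $\Delta$, together with fixed deterministic losses, that has the following property. Every $T$-round algorithm has, for some tolerances $\gamma_{ij}\in\{\gamma,2\gamma\}$, an error of at least $c_0\psi$ for the hexagonal norm, or $c_0\psi^2$ for the Euclidean norm.*

*Proof.* Let $\rho$ be the largest integer that satisfies (9) and $\rho\le\frac1{62}\log_2\bar N$. Then $\rho\ge1$ and $L=O(1/\psi)$. Put $Q=Q_{2\rho+5}$ and $n=|Q|$.

Take cells $Q\times[n]$, bundles $\{q\}\times[n]$, and $\pi_k(q,m)=(\pi_kq,m)$. Turn all bundles on. The network is connected. Since $L\ell\le T/\gamma\le\sqrt{\bar N}$, inequality (11) gives

$$N\le72L\ell n^2\le2^{31\rho}\sqrt{\bar N}\le\bar N.$$

Given centers $q_1,\dots,q_n\in Q$, define an instance $I$ by making the cell $(q,m)$ loose unless $q=wq_m$ for some $|w|\le\rho+1$. Distinct reduced words of length at most $\rho+2$ send $q_m$ to distinct points. So the active ropes form a forest, and $F^*(I)\le\eta N$.

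Let $I_m$ be obtained from $I$ by making all cells of $Q\times\{m\}$ active. This instance does not depend on $q_m$. By Lemma 3(b) and (11),

$$F^*(I_m)\ge3K\delta n\ge\frac{\delta N}{24L}.$$

By Lemma 4, the agents of bundle $q_m$ see the same tolerances in $I$ and $I_m$. With the same random bits, their outputs $\hat x^I$ and $\hat x^{I_m}$ agree.

Draw the centers with probability proportional to $\prod_q\nu_q!$, where $\nu_q=|\{m:q_m=q\}|$. This is Pólya's urn. Given the other centers, the event $q_m=q$ has probability

$$\frac{1+|\{m'\ne m:q_{m'}=q\}|}{2n-1},$$

and on this event the numerator equals $\nu_q$. Since the losses are nonnegative,

$$\mathbb EF(\hat x^I)\ge\sum_m\mathbb E\,\frac{F_{q_m}(\hat x^{I_m})}{\nu_{q_m}}=\frac1{2n-1}\sum_m\mathbb EF(\hat x^{I_m}).$$

If the error is at most $\varepsilon$ on every instance, it follows that

$$\eta+\varepsilon\ge\frac12\Big(\frac\delta{24L}-\varepsilon\Big).$$

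Take $\delta=1/140$ for the hexagonal norm and $\delta=1/(240000L)$ for the Euclidean norm. In both cases $\varepsilon\ge\delta/(144L)$. ∎

**Corollary 2.** *Let $\Delta\ge3$, $\gamma\le1/200$ and $\bar N\ge\max\{2^{62},(T/\gamma)^2\}$, where $\bar N=\infty$ is allowed. Consider all instances of (1) that satisfy Assumptions 1–2 and have at most $\bar N$ agents of degree at most $\Delta$. Up to absolute constant factors, the minimax error of $T$-round algorithms is*

$$\min\Big\{1,\ \frac1{\sqrt T}+\frac{\min\{\log\bar N,\ \gamma^{-1}\log\Delta\}}{\gamma T}\Big\}.$$

*This holds whether or not the output is required to be feasible.*

*Proof.* For the upper bound, either output $0$ or use Theorem 1 with horizon $\lfloor T/2\rfloor$ and (7). Theorems 2 and 3 give the network term of the lower bound.

For the sampling term we use the standard two-point argument. Take two agents with $h_{12}=0$, $\mathcal X=[-1,1]$ and $f_i(x,\theta)=\theta x$. Let the observations be independent signs with common mean $\pm\mu$, where $\mu=1/(8\sqrt T)$. By Pinsker's inequality, the two laws of the $2T$ observations are within $1/4$ in total variation. The errors of any output under the two hypotheses are nonnegative and sum to $2\mu$. So one of the two expected errors is at least $3\mu/4$. ∎

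## VII. Conclusion

We determined the minimax rate of online multi-agent optimization with convex proximity constraints. A positive tolerance makes the problem local. The cost of coordination grows logarithmically with network size up to $N=\Delta^{\Theta(1/\gamma)}$ and then stays at $\Theta(\log\Delta/(\gamma^2\varepsilon))$ rounds. A saddle point method with local weights attains this rate, and exact feasibility does not change its order.

Two questions remain open. For Euclidean constraints, the coordination term is only determined between $\psi^2$ and $\psi$, in the notation of Theorem 3. Also, when all constraints are public, we do not know the smallest networks on which Theorem 2 holds.

## Appendix A: Proof of Lemma 1

Let $x^*$ solve (1). The algorithm never uses $x_{T+1}$, so we redefine $x_{T+1}=x^*$. Put $d_t=x_{t+1}-x_t$, and note that $d_0=0$.

*Primal steps.* Fix an agent and omit its index. Let

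$$\phi_t(x)=\sum_{s<t}\langle G_s+y_s,x\rangle+\big(\tfrac12\sqrt T+\Lambda_{t-1}\big)\|x\|^2.$$

For $1\le t\le T$, the point $x_t$ minimizes $\phi_t+\langle y_{t-1},\cdot\rangle$ over $\mathcal X$. Since $x_{t+1}\in\mathcal X$, strong convexity gives

$$\begin{aligned}\phi_{t+1}(x_{t+1})-\phi_t(x_t)\ge{}&\langle G_t+y_t,x_t\rangle+\langle G_t+y_t-y_{t-1},d_t\rangle\\&+\big(\tfrac12\sqrt T+\Lambda_{t-1}\big)\|d_t\|^2+(\Lambda_t-\Lambda_{t-1})\|x_{t+1}\|^2.\end{aligned}$$

We have $\langle G_t,d_t\rangle+\frac12\sqrt T\|d_t\|^2\ge-\|G_t\|^2/(2\sqrt T)$. Sum over $t$ and over the agents, using $\phi_1(x_1)=0$ and $\|x_i^*\|\le1$. Grouping the multiplier terms by link, we get

$$\sum_{i,t}\langle G_{i,t},x_{i,t}-x_i^*\rangle\le\frac{N\sqrt T}2+\sum_{i,t}\frac{\|G_{i,t}\|^2}{2\sqrt T}+\sum_e(2\lambda_{e,T}-S_e).\tag{14}$$

To define $S_e$, fix a link and omit its index, so that $x_t,x^*,d_t\in\mathbb R^{2p}$. Put $\mu_t=\lambda_t-\lambda_{t-1}$ and $b_t=\|x_t\|^2$. Then

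$$S_e=\sum_{t=1}^T\Big[\lambda_t\langle a_t,x_t-x^*\rangle+\langle\lambda_ta_t-\lambda_{t-1}a_{t-1},d_t\rangle+\lambda_{t-1}\|d_t\|^2+\mu_tb_{t+1}\Big].$$

*Dual steps.* We claim that $S_e\ge(\lambda_T-\lambda_0)/\beta$.

By Assumption 2, $\|a\|\le\sqrt2$ on the domain of $g^*$. Also $q_t\le g(x_t)\le2$ and $0\le b_t\le2$, so (4) gives $\lambda_t\le e^{4\beta}\lambda_{t-1}$.

Feasibility of $x^*$ implies $g^*(a_t)\ge\langle a_t,x^*\rangle$. Therefore

$$\langle a_t,x_t-x^*\rangle\ge q_t+\|a_t-a_{t-1}\|^2.\tag{15}$$

Let $m_t=\max\{\lambda_t,\lambda_{t-1}\}$. Taylor's theorem for $z\log z$ gives $\lambda_t\log(\lambda_t/\lambda_{t-1})\ge\mu_t+\mu_t^2/(2m_t)$. Combining this with (4),

$$\lambda_tq_t+\mu_tb_{t+1}\ge\frac{\mu_t}\beta+\frac{64\mu_t^2}{m_t}+(\lambda_tb_t-\lambda_{t-1}b_{t-1})+\mu_t(b_{t+1}-b_{t-1}).\tag{16}$$

Writing $\lambda_ta_t-\lambda_{t-1}a_{t-1}=\lambda_t(a_t-a_{t-1})+\mu_ta_{t-1}$, we also have

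$$\lambda_t\|a_t-a_{t-1}\|^2+\langle\lambda_ta_t-\lambda_{t-1}a_{t-1},d_t\rangle\ge-\tfrac14\lambda_t\|d_t\|^2-\sqrt2\,|\mu_t|\,\|d_t\|.\tag{17}$$

Insert (15)–(17) into $S_e$. The third term on the right of (16) telescopes to $\lambda_Tb_T\ge0$, and $|b_{t+1}-b_t|\le2\sqrt2\|d_t\|$. Hence

$$S_e-\frac{\lambda_T-\lambda_0}\beta\ge\sum_{t=1}^T\Big[\frac{64\mu_t^2}{m_t}+\big(\lambda_{t-1}-\tfrac14\lambda_t\big)\|d_t\|^2-|\mu_t|\big(3\sqrt2\|d_t\|+2\sqrt2\|d_{t-1}\|\big)\Big].$$

By Young's inequality, the subtracted term is at most

$$(36+16)\frac{\mu_t^2}{m_t}+\frac{m_t}8\big(\|d_t\|^2+\|d_{t-1}\|^2\big).$$

The remaining coefficient of $\mu_t^2$ is positive. The coefficient of $\|d_t\|^2$ is $\lambda_{t-1}-\lambda_t/4-m_t/8-m_{t+1}/8$, with the last term absent when $t=T$. It is nonnegative, because $\lambda_t$, $m_t$ and $m_{t+1}$ are all at most $e^{8\beta}\lambda_{t-1}\le2\lambda_{t-1}$. This proves the claim.

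*The final multiplier.* The objective in (3) is 2-strongly concave. So for every $a$,

$$q_t\ge\langle a,x_t\rangle-g^*(a)-\|a-a_{t-1}\|^2+\|a-a_t\|^2.$$

Take $a\in\partial g(\bar x)$ and sum over $t$ to get $\sum_tq_t\ge Tg(\bar x)-2$. By (4), $\lambda_T\ge\lambda_0e^{-4\beta}\exp(\beta Tg(\bar x))$. Since $126e^{-4\beta}\ge64$, it follows that $126\sum_e\lambda_{e,T}\ge P$.

Also $\sum_e1/\Delta_e\le N/2$. The last sum in (14) is therefore at most

$$128\sum_e\lambda_{e,0}-126\sum_e\lambda_{e,T}\le64N/\gamma-P.$$

Now take expectations in (14). The first two terms on the right contribute at most $N\sqrt T$. By convexity and independence across rounds, the left side has expectation at least $T\,\mathbb E[F(\bar x)-F^*]$. ∎

## Appendix B: Proof of Lemma 3

Write $\xi_i=x_i-p_i$ for the displacement of agent $i$.

*(a)* Root each component of the forest at a knot with at most one active rope. A knot with no active rope is its own root. At each knot select one rope: the one leading toward the root or, at a root, an inactive one. Displace the knot by $2\delta$ in the direction in which the selected rope leaves it.

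The component of this displacement along a departing rope is $2\delta$ for the selected rope and $-\delta$ for the other two. Let $\kappa,\kappa'$ be these components at the start and the end of a rope. Then $\kappa+\kappa'=\delta$ if the rope is active, and $\kappa+\kappa'\ge-2\delta$ in all cases.

Put $\tau=\delta$ for an on bundle and $\tau=-2\delta$ for an off bundle. Translate each anchor with $s=1$ by $\tau v_{k,1}$, meaning that both of its trees move rigidly. Leave the trees of the other anchors in place. All losses are now zero.

Give the first pulley of each rope the displacement whose component is $\kappa$ along its incoming cable and $\kappa-\tau$ along its outgoing cable. Give each later pulley the displacement with component $\kappa-\tau$ along both. The component along $v_{k,s}$ is then $\tau$ for $s=1$ and $0$ otherwise, which matches the anchor.

A vector with components $z,z'$ along two unit vectors at angle $\pi/3$ has squared norm $\frac43(z^2-zz'+z'^2)$. So all these displacements have norm at most $5\delta$. Interpolate them linearly along the cables. All points then lie in the unit disc, since $5/6+5\delta<1$.

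The links in the anchor trees, and the links between their roots, have length exactly $\gamma$ in both norms. Consider a cable with direction $u$, and let $d$ be the displacement of its end minus that of its start. Each of its links equals

$$\gamma(u+d'),\qquad\text{where }d'=d/(\ell\gamma)\text{ and }\|d'\|\le70\delta\le\tfrac12.$$

By construction $\langle u,d\rangle=0$, except on the last cable of a rope, where $\langle u,d\rangle=\tau-\kappa-\kappa'$. This is nonpositive unless the cell is loose. In that case the tolerance is $2\gamma$, and the link has length at most $3\gamma/2$.

Suppose then that $\langle u,d'\rangle\le0$. Since $\langle u_k,u\rangle\le1/2$ whenever $u_k\ne u$, we have $\|u+d'\|_{\rm hex}\le1$. This proves (a) for the hexagonal norm.

For the Euclidean norm, $\|u+d'\|\le\sqrt{1+4900\delta^2}\le1+\eta$. Multiplying all decisions by $1-\eta$ restores feasibility and costs at most $\eta$ per agent.

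*(b)* In either norm, a link from $i$ to $j$ with direction $u$ and tolerance $\gamma$ forces

$$\langle u,\xi_j-\xi_i\rangle\le0.\tag{18}$$

Let $c\in B$ be active, and let $i$ be a weight in anchor $(k,s)$ of $B$. Summing (18) along the path from the pulley $(c,k,s)$ to $i$ gives

$$\|x_i-t_i\|\ge\langle v_{k,s},t_i-x_i\rangle\ge\delta\mathbf 1\{s=1\}-\langle v_{k,s},\xi_{(c,k,s)}\rangle.$$

Summing (18) along the rope $(c,k)$ gives

$$\sum_s\langle v_{k,s},\xi_{(c,k,s)}\rangle\le\langle u_{2k},x_{c^-}\rangle+\langle u_{2k+2},x_{(\pi_kc)^+}\rangle.$$

Add the first inequality over all weights of $B$, and use $u_0+u_2+u_4=0$. This yields $F_B(x)\ge KD_c$, where

$$D_c=3\delta-\sum_{k=0}^2\langle u_{2k+2},x_{(\pi_kc)^+}\rangle\le4.$$

Define $D_c$ by this formula for every cell. In a sum over an invariant set $W$, each knot $c^+$ with $c\in W$ appears once with each of $u_0,u_2,u_4$. The inner products cancel, leaving $3\delta|W|$. ∎

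## Appendix C: Proof of Lemma 5

Fix one of the two actions, and write $w\omega=(\sigma,z_w)$. Every nonempty word in $\mathcal W$ has the form $vw$, where $v$ is its leftmost block and $w\in\mathcal W$. If $v$ has index $m$, then, reading $v$ as a word in $\pi_1,\pi_2$,

$$z_{vw}=\sigma_m^{-1}\,v\,\sigma_mz_w.$$

Reveal the initial point of $Z$. Then process the pairs $(w,m)$ that arise in this way, in order of the number of blocks of $w$. For each pair, first reveal $\zeta_{w,m}=\sigma_mz_w$. Then reveal $\sigma_m^{-1}(v\zeta_{w,m})$ for all nontrivial reduced words $v$ of length at most $R$. The number of queries does not depend on $J$.

Say that a collision occurs if two of the points $z_w$ coincide, or if two of the points $v\zeta_{w,m}$ coincide, where $v$ may be empty. Until a collision occurs, every query concerns a value that has not yet been revealed. Its answer is uniform among the unused points of the required status.

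For a fixed pair $(w,m)$, the points $v\zeta_{w,m}$ are distinct by the choice of $Q$. Any other collision requires a new answer to fall in a set whose size is bounded independently of $J$. Both status classes have size proportional to $J$, so a collision has probability $O(1/J)$.

Up to $O(1/J)$ in total variation, the statuses are therefore generated as follows. The initial status is on with probability $n/|A|$. For each pair $(w,m)$, draw a fresh uniform point $a\in A$ with the status of $z_w$, and give each $z_{vw}$ the status of $va$. By (12), this process has the same law for both actions. ∎

## References

[1] A. Koppel, B. M. Sadler, and A. Ribeiro, "Proximity without consensus in online multi-agent optimization," arXiv:1606.05578, 2016.

[2] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, 2012.

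[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[4] A. S. Bedi, A. Koppel, and K. Rajawat, "Asynchronous decentralized stochastic optimization in heterogeneous networks," arXiv:1707.05816, 2017.

[5] N. Singh, X. Cao, S. Diggavi, and T. Başar, "Decentralized multi-task stochastic optimization with compressed communications," arXiv:2112.12373, 2021.

[6] H. Yu, M. J. Neely, and X. Wei, "Online convex optimization with stochastic constraints," *NeurIPS*, 2017.

[7] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, 2012.

[8] R. Brown et al., "On local computation for optimization in multi-agent systems," arXiv:2002.12313, 2020.

[9] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, 2016.

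[10] M. Dinitz and Y. Nazari, "Distributed distance-bounded network design through distributed convex programming," arXiv:1703.07417, 2017.

[11] P. Floréen, P. Kaski, T. Musto, and J. Suomela, "Approximating max-min linear programs with local algorithms," arXiv:0710.1499, 2007.

[12] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Math. Program.*, 1993.

[13] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," *NeurIPS*, 2013.

[14] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *STOC*, 2017.

[15] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," arXiv:2303.15627, 2023.

[16] J. Block and S. Weinberger, "Aperiodic tilings, positive scalar curvature, and amenability of spaces," *J. Amer. Math. Soc.*, 1992.

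[17] D. Angluin, "Local and global properties in networks of processors," *STOC*, 1980.

[18] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 1963.
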